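# UNIFORM RESIDUAL ESTIMATES FOR GMRES ON ALMOST SINGULAR LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eldén and Simoncini bounded the GMRES residual of an almost singular system by the residual of the reduced system belonging to the large eigenvalues, plus a perturbation term. That term contains the maximum of a residual polynomial, which can grow exponentially with the iteration index. In this paper the polynomial factor is removed, in exact arithmetic. Let the small eigenvalues lie inside $|z|=\rho$ and the large ones outside $|z|=\sigma>\rho$, let the reduced right-hand side have norm one, and let the perturbation level be $\delta\le1$. Then the two residual vectors differ at every step by at most $2.6\,\kappa\,\delta^{(\sigma-\rho)/(\sigma+\rho)}$, where $\kappa$ accounts for non-normality of the reduced matrix. No larger exponent holds uniformly in the dimension. The residual is at most $2\delta$ a logarithmic number of steps after the reduced iteration has terminated, and such a delay can be necessary. When there is no gap, the critical exponent is characterized for reduced matrices that satisfy a Kreiss condition on a compact set neither containing nor surrounding the origin.

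## 1. Introduction

The discretization of an ill-posed problem leads to a linear system

$$Ax=b,\qquad A\in\mathbb C^{n\times n},\tag{1.1}$$

with many eigenvalues close to the origin. The same is true after a singular preconditioner has been applied. The behavior of GMRES [19] on exactly singular systems is described in [3, 12, 16], and its successes and failures on ill-posed problems are discussed in [4, 10, 14].

The work closest to ours is that of Eldén and Simoncini [8]. They use an ordered Schur form to split off a reduced system belonging to the large eigenvalues. Their main result [8, Theorem 4.6], which builds on [5], compares the GMRES residual $r_k$ of the full system with the residual $s_k$ of the reduced one. Until the reduced iteration terminates, it reads

$$\|r_k\|\le\|s_k\|+\gamma_k\delta .\tag{1.2}$$

Here $\delta$ measures the perturbation, and $\gamma_k$ is the maximum modulus of the reduced residual polynomial on a circle $|z|=\rho$ around the small eigenvalues. The factor $\gamma_k$ is not known in advance and may grow exponentially with $k$. The later perturbation bound of Sifuentes, Embree and Morgan [20], and its specialization in [6], contain a factor of the same kind, with the maximum taken over a pseudospectrum. Blechta [2] treats a different question, the persistence of a convergence rate under compact perturbations. We know of no published estimate for the distance between the two GMRES residuals that is uniform in both the step and the dimension.

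Our aim is to prove such estimates and to find their best exponents. Normalize the reduced right-hand side to norm one and assume $\delta\le1$. We obtain the following results.

- If the large eigenvalues lie outside $|z|=\sigma>\rho$, then at every step the *vectors* $r_k$ and $s_k$ (padded with zeros) differ by at most
$$2.6\,\kappa\,\delta^{\theta},\qquad \theta=\frac{\sigma-\rho}{\sigma+\rho}.$$
Here $\kappa$ is a resolvent bound for the reduced matrix. It can be taken equal to one if $\sigma$ does not exceed the smallest singular value of that matrix (Theorem 3.3).
- Under the same assumptions, $j$ steps after the reduced iteration has terminated, the residual norm is at most $\delta+C\kappa\xi^j$. The constants $C$ and $\xi<1$ depend only on $\rho/\sigma$ (Theorem 3.5).
- No gap is needed if the reduced matrix satisfies a Kreiss condition on a compact set that neither contains nor surrounds the origin. A uniform estimate then holds for every exponent below the reciprocal of a Harnack constant (Theorem 4.3).
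- Uniformly in the dimension, the exponent $\theta$, the order $\log(1/\delta)$ of the delay, and the Harnack threshold cannot be improved, even for diagonal matrices (Theorem 6.2).

Behind the uniform estimates is the fact that the size of a residual polynomial is controlled by a power of the residual reduction achieved so far, whatever the degree.

Section 2 recalls the known estimate and sets up the perturbation model. Separated clusters are treated in Section 3 and general spectra in Section 4. A consequence for singularly preconditioned problems is drawn in Section 5, and Section 6 contains the examples that prove sharpness.

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $A^+$ for the Moore–Penrose inverse. The space of polynomials of degree at most $k$ is $\Pi_k$, and $\mathbb P_k=\{p\in\Pi_k:p(0)=1\}$. For a compact set $\Sigma$ we put $\|p\|_\Sigma=\max_\Sigma|p|$. The closed disc $|z|\le\rho$ is $\mathbb D_\rho$, and $H^2$ is the Hardy space of the unit disc. Arithmetic is exact, and GMRES is started from zero and not restarted. For standard facts of potential theory we refer to [17].

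## 2. The GMRES algorithm and the reduced system

After a unitary change of variables, (1.1) becomes $Bd=c$, where

$$B=\begin{bmatrix}L_1&G\\0&L_2\end{bmatrix},\qquad c=\begin{bmatrix}c^{(1)}\\c^{(2)}\end{bmatrix},\tag{2.1}$$

and the non-singular block $L_1\in\mathbb C^{m\times m}$ carries the large eigenvalues. If the spectra of $L_1$ and $L_2$ are disjoint, let $P$ solve $L_1P-PL_2=-G$, and put

$$X_1=\begin{bmatrix}I\\0\end{bmatrix},\qquad X_2=\begin{bmatrix}P\\I\end{bmatrix},\qquad u=c^{(1)}-Pc^{(2)}.$$

Then, for every polynomial $p$,

$$p(B)c=X_1p(L_1)u+X_2p(L_2)c^{(2)}.\tag{2.2}$$

The GMRES residual $r_k$ is the shortest vector $p(B)c$ with $p\in\mathbb P_k$. It is well defined for all $k$, also when $B$ is singular. The *reduced system* has matrix $L_1$ and right-hand side $u$, and its residuals are denoted by $s_k$. Let $m_*$ be the grade of $L_1$ with respect to $u$, so that $s_k=0$ exactly when $k\ge m_*$. For $k\le m_*$ we write $s_k=\phi_k(L_1)u$ with $\phi_k\in\mathbb P_k$, and $\gamma_k=\|\phi_k\|_{\mathbb D_\rho}$.

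**Proposition 2.1** ([8, Theorem 4.6]). *Let the eigenvalues of $L_2$ lie inside $|z|=\rho$, and let $s_j^{(2)}$ be the GMRES residuals for $L_2$ and $c^{(2)}$. Then, for $k<m_*$ and $j\ge0$,*

$$\|r_k\|\le\|s_k\|+\gamma_k\|X_2\|\tau,\qquad \tau=\rho\max_{|z|=\rho}\|(zI-L_2)^{-1}c^{(2)}\|,\tag{2.3}$$

$$\|r_{m_*+j}\|\le\rho\,\gamma_{m_*}\|X_2\|\,\|s_j^{(2)}\|\max_{|z|=\rho}\|(zI-L_2)^{-1}\|.\tag{2.4}$$

Good conditioning of $L_1$ does not keep $\gamma_k$ bounded. If $L_1$ is Hermitian with spectrum in $[\sigma,2\sigma]$, then the zeros of $\phi_k$ lie in that interval, and $\gamma_k\ge(1+\rho/(2\sigma))^k$.

We work under a hypothesis that includes (2.1) but does not require a block structure.

**Assumption 2.2.** The matrix $B\in\mathbb C^{n\times n}$ is arbitrary, $L_1\in\mathbb C^{m\times m}$ is non-singular, $m\le n$, and $u\ne0$. There are a nonempty compact set $\Sigma$ and a number $0<\delta\le\|u\|$ such that

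$$D(p):=p(B)c-X_1p(L_1)u\quad\text{satisfies}\quad\|D(p)\|\le\delta\|p\|_\Sigma\tag{2.5}$$

for all polynomials $p$.

**Example 2.3.** In the setting of Proposition 2.1, formula (2.2) and Cauchy's integral give (2.5) with $\Sigma=\mathbb D_\rho$ and $\delta=\|X_2\|\tau$. If $\|L_2\|\le\rho$, one may instead take $\delta=\|X_2\|\|c^{(2)}\|$, by von Neumann's inequality $\|p(L_2)\|\le\|p\|_{\mathbb D_\rho}$.

**Example 2.4.** For arbitrary $B$ and $c$, put $e=c-X_1u$ and $W=BX_1-X_1L_1$. Then

$$(zI-B)^{-1}c-X_1(zI-L_1)^{-1}u=(zI-B)^{-1}\big(e+W(zI-L_1)^{-1}u\big).$$

Let $\Sigma$ be a contour of length $|\Sigma|$ around the spectra of $B$ and $L_1$. Then (2.5) holds with $\delta$ equal to $|\Sigma|/(2\pi)$ times the largest norm of the right-hand side on $\Sigma$. This allows errors in all blocks of the matrix and of the data. For $m=n$ it includes the situation studied in [20].

Dividing $c$, $u$ and $\delta$ by $\|u\|$, we assume $\|u\|=1$ in the proofs of Sections 3 and 4.

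## 3. Estimating the residual for separated clusters

### 3.1. From polynomial growth to residuals

We first reduce the comparison of the two iterations to an inequality that involves only the reduced system.

**Lemma 3.1.** *Let Assumption 2.2 hold with $\|u\|=1$. Suppose that $K>0$ and $\mu\ge1$ are such that, for all $j<m_*$ and $p,q\in\Pi_j$,*

$$\|p+zq\|_\Sigma\le\Big(\frac K{\|s_j\|}\Big)^{\mu}\max\{\|p(L_1)u\|,\ \|L_1q(L_1)u\|\}.\tag{3.1}$$

*Put $\varepsilon=K\delta^{1/\mu}$. Then $\|r_k-X_1s_k\|\le2\varepsilon$ for all $k$. If $\|s_k\|>\varepsilon$, then $\|r_k-X_1s_k\|\le2\varepsilon^\mu\|s_k\|^{1-\mu}$.*

*Proof.* Let $Q$ and $Q_0$ be the orthogonal projectors onto the spaces of vectors $p(B)c$ and $X_1p(L_1)u$, respectively, where $p\in\Pi_k$ and $p(0)=0$. For $j\le\min\{k,m_*\}$ we have $r_k=(I-Q)\phi_j(B)c$ and $X_1s_k=(I-Q_0)X_1s_j$. Hence

$$r_k-X_1s_k=(I-Q)D(\phi_j)+(Q_0-Q)X_1s_j,$$

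and

$$\|r_k-X_1s_k\|\le\delta\|\phi_j\|_\Sigma+\|Q-Q_0\|\,\|s_j\|.\tag{3.2}$$

Suppose that $\|s_k\|>\varepsilon$, so that $k<m_*$ and $\beta=(\varepsilon/\|s_k\|)^\mu<1$. By (3.1) with $q=0$,

$$\|D(p)\|\le\delta\|p\|_\Sigma\le\beta\|p(L_1)u\|,\qquad p\in\Pi_k .$$

Both projectors therefore have rank $k$, and $\|(I-Q)Q_0\|\le\beta$. For orthogonal projectors of equal rank, $\|Q-Q_0\|=\|(I-Q)Q_0\|$ [11, Section 2.6]. Thus (3.2) with $j=k$ gives the bound $2\beta\|s_k\|=2\varepsilon^\mu\|s_k\|^{1-\mu}\le2\varepsilon$.

Suppose that $\|s_k\|\le\varepsilon$, and let $j$ be the first index with $\|s_j\|\le\varepsilon$. Since $\|Q-Q_0\|\le1$, the second term in (3.2) is at most $\varepsilon$. If $j=0$, the first term is $\delta\le1\le\varepsilon$. Otherwise write $\phi_j=\phi_{j-1}+zq$ with $q\in\Pi_{j-1}$. The vector $L_1q(L_1)u=s_j-s_{j-1}$ is orthogonal to $s_j$, so its norm is at most $\|s_{j-1}\|$. Now (3.1) at index $j-1$ gives $\delta\|\phi_j\|_\Sigma\le\varepsilon^\mu\|s_{j-1}\|^{1-\mu}\le\varepsilon$. $\square$

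### 3.2. A uniform residual estimate

To express that $L_1$ is of size at least $\sigma$, we require an inner product on $\mathbb C^m$ whose norm satisfies

$$\|L_1x\|_*\ge\sigma\|x\|_*,\qquad \kappa^{-1}\|x\|\le\|x\|_*\le\|x\|\qquad(x\in\mathbb C^m).\tag{3.3}$$

If $\sigma\le\|L_1^{-1}\|^{-1}$, the Euclidean norm will do, with $\kappa=1$. More generally, (3.3) holds whenever the eigenvalues of $L_1$ lie outside $|z|=\sigma$. Indeed, take

$$\kappa=\max_{|z|=\sigma}\|(I-zL_1^{-1})^{-1}\|,\qquad\|x\|_*^2=\kappa^{-2}\sum_{i\ge0}\sigma^{2i}\|L_1^{-i}x\|^2.\tag{3.4}$$

The inequality $\|x\|_*\le\|x\|$ follows from Parseval's identity, and the other two are immediate.

The next proof begins with the division algorithm of Hitt [13], which has been extended to multiplication operators that are bounded below in [9]. For unitary $L_1$, the resulting inequality (3.6) is the Bernstein–Szegő identity. We use it to bound the *reciprocal* of the residual polynomial, and from this the polynomial itself.

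**Lemma 3.2.** *Let $\|u\|=1$, let (3.3) hold, and let $0<\rho<\sigma$. Then (3.1) holds with $\Sigma=\mathbb D_\rho$, $\mu=(\sigma+\rho)/(\sigma-\rho)$ and $K=1.3\,\kappa$. If $\kappa=1$, then also*

$$\gamma_j\le e^{1/4}\,\|s_j\|^{-2\rho/(\sigma-\rho)},\qquad j<m_*.\tag{3.5}$$

*Proof.* After scaling we may assume $\sigma=1$. Put $\theta=1/\mu$ and fix $j<m_*$. Then $\|p\|_*:=\|p(L_1)u\|_*$ is a Hilbert norm on $\Pi_j$. Let $\psi$ minimize it over $\mathbb P_j$, and put $t=\|\psi\|_*$. Then $t\ge\|s_j\|/\kappa$, and $\psi$ is orthogonal to the polynomials in $\Pi_j$ that vanish at the origin.

Given $p_0=p\in\Pi_j$, define $a_i=p_i(0)$ and $p_{i+1}=(p_i-a_i\psi)/z$. By orthogonality and (3.3),

$$\|p_i\|_*^2=|a_i|^2t^2+\|zp_{i+1}\|_*^2\ge|a_i|^2t^2+\|p_{i+1}\|_*^2 .$$

Since $p=\psi\sum_{i<N}a_iz^i+z^Np_N$, the $a_i$ are the Taylor coefficients of $p/\psi$. Summation over $i$ gives

$$\|p/\psi\|_{H^2}\le\|p\|_*/t .\tag{3.6}$$

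In particular, $f=1/\psi$ satisfies $\|f\|_{H^2}\le1/t$. A rational function in $H^2$ has no pole in $\mathbb D_1$. Thus $\log|f|$ is harmonic near $\mathbb D_1$, and it vanishes at the origin.

Let $|z|=\rho$, let $\mathcal P_z$ be the Poisson kernel, and let integrals denote means over the unit circle. We have

$$\mathcal P_z\le\mu,\qquad\int\mathcal P_z=1,\qquad\int\mathcal P_z^2=\frac{1+\rho^2}{1-\rho^2}.$$

Hence $w=(\mu-\mathcal P_z)/(\mu-1)$ is a probability density with $\int w^2=1+\theta/2$. Using $\int\log|f|=0$, Jensen's inequality and the Cauchy–Schwarz inequality, we obtain

$$\log|\psi(z)|=(\mu-1)\int w\log|f|\le(\mu-1)\log\int w|f|\le(\mu-1)\log\frac{\sqrt{1+\theta/2}}{t}.$$

Therefore $\|\psi\|_\Sigma\le e^{(1-\theta)/4}t^{1-\mu}$. If $\kappa=1$, then $\psi=\phi_j$ and $t=\|s_j\|$, which proves (3.5).

Every $g\in H^2$ satisfies $\|g\|_\Sigma\le(1-\rho^2)^{-1/2}\|g\|_{H^2}$. We apply this to $p/\psi$ and $q/\psi$, using (3.6) and $\|q\|_*\le\|L_1q(L_1)u\|$. Since $(1+\rho)(1-\rho^2)^{-1/2}=\theta^{-1/2}$, we find

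$$\|p+zq\|_\Sigma\le e^{(1-\theta)/4}\theta^{-1/2}\,t^{-\mu}\max\{\|p(L_1)u\|,\|L_1q(L_1)u\|\}.$$

Finally, $(e^{(1-\theta)/4}\theta^{-1/2})^\theta\le\exp(\frac1{16}+\frac1{2e})<1.3$. $\square$

We can now state the main result.

**Theorem 3.3.** *Let Assumption 2.2 hold with $\Sigma=\mathbb D_\rho$, and let (3.3) hold with $\sigma>\rho>0$. Put*

$$\theta=\frac{\sigma-\rho}{\sigma+\rho},\qquad\varepsilon=1.3\,\kappa\,\|u\|^{1-\theta}\delta^\theta .$$

*i) For every $k\ge0$,*

$$\|r_k-X_1s_k\|\le2.6\,\kappa\,\|u\|^{1-\theta}\delta^{\theta}.\tag{3.7}$$

*ii) As long as $\|s_k\|>\varepsilon$,*

$$\|r_k-X_1s_k\|\le2\,(1.3\,\kappa)^{1/\theta}\Big(\frac{\|u\|}{\|s_k\|}\Big)^{2\rho/(\sigma-\rho)}\delta .$$

*Proof.* Insert the constants of Lemma 3.2 into Lemma 3.1, and undo the normalization of $u$. $\square$

By Example 2.3 and (3.4), the theorem applies in the setting of Proposition 2.1 with $\delta=\|X_2\|\tau$, provided that $\delta\le\|u\|$ and the circle $|z|=\rho$ separates the two clusters. Unlike (2.3), it gives lower as well as upper bounds for $\|r_k\|$, and it controls the residual vector. The right-hand side of (3.7) contains no residual polynomial and does not depend on $k$, $m$, $n$ or $\|L_1\|$.

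The theorem also quantifies how large a gap suffices. If $\sigma/\rho\ge\log(\|u\|/\delta)$, then $(\|u\|/\delta)^{1-\theta}\le e^2$, and the bound (3.7) is at most $20\kappa\delta$. For an individual system whose $\gamma_k$ is known to be close to one, (2.3) may still give the smaller upper bound.

### 3.3. Reaching the noise level

At step $m_*$, Theorem 3.3 guarantees a residual of order $\delta^\theta$. We now show that further steps bring it down to order $\delta$, however large $\gamma_{m_*}$ may be. We need a minimum modulus estimate of the classical Beurling–Nevanlinna type, and include a proof for the annulus.

**Lemma 3.4.** *Let $\Omega=\{a<|z|<b\}$ and $0<a<t_0<t_1<b\le1$. There is $\alpha>0$, depending only on these four numbers, with the following property. Let $F$ be holomorphic near $\overline\Omega$ with $|F|\le1$ on $\Omega$. If $\min_{|z|=t}|F(z)|\le\beta\le1$ for all $t\in[t_0,t_1]$, then $|F|\le\beta^\alpha$ on $|z|=t_0$.*

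*Proof.* We may assume $F\not\equiv0$. Let $g$ be the Green function of $\Omega$, and let $w_i$ be the zeros of $F$ in $\Omega$. Then $-\log|F|=H+\sum_ig(\cdot,w_i)$ with $H\ge0$ harmonic. We claim that, for $|z_0|=t_0$, each summand $v$ satisfies

$$\int_{t_0}^{t_1}\max_{|z|=t}v(z)\,dt\le Cv(z_0),$$

with $C$ depending only on $a,t_0,t_1,b$.

Fix an open annulus $\Omega'$ that contains $\{t_0\le|z|\le t_1\}$ and has its closure in $\Omega$. If $v$ is harmonic in $\Omega'$, the claim follows from Harnack's inequality. Otherwise $v=g(\cdot,w)$ with $w\in\Omega'$. Then $v(z)\le\log(2/|t-|w||)$ for $|z|=t$, so the integral is uniformly bounded. Moreover, $g$ has a positive lower bound on $\overline{\Omega'}\times\overline{\Omega'}$. This proves the claim.

Summation gives $(t_1-t_0)\log(1/\beta)\le-C\log|F(z_0)|$. $\square$

**Theorem 3.5.** *Under the hypotheses of Theorem 3.3 there are $C>0$ and $\xi\in(0,1)$, depending only on $\rho/\sigma$, such that the following holds. Let $k\le m_*$ and $j\ge0$ satisfy $\|L_1^js_k\|\le\rho^j\|u\|$, which is automatic for $k=m_*$. Then, for every polynomial $\varphi$ with $\varphi(0)=1$,*

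$$\|r_{k+j}\|\le\|D(\varphi)\|+C\kappa\|u\|\,\xi^j\,\|\varphi\|_{\mathbb D_\sigma}.\tag{3.8}$$

*In particular, $\|r_{m_*+j}\|\le\|c-X_1u\|+C\kappa\|u\|\xi^j$, where $\|c-X_1u\|\le\delta$.*

*Proof.* Scale so that $\sigma=1$. We may assume $r=r_{k+j}\ne0$. Put $y=r/\|r\|$, and note that $\|r\|\le\|c\|\le2$. By Taylor expansion, $D$ extends to functions holomorphic near $\mathbb D_\rho$, with the same bound (2.5). For rational $f$ whose finite poles lie in $\rho<|z|<1$, define

$$\ell(f)=y^*X_1f(L_1)u+y^*D(f)-\|r\|f(0).$$

For $p\in\Pi_{k+j}$ we have $\ell(p)=y^*(p(B)c-p(0)r)=0$, by the minimality of $r$.

Put $e_z(\zeta)=1/(z-\zeta)$ and $F(z)=\ell(e_z)$. Explicitly,

$$F(z)=y^*X_1(zI-L_1)^{-1}u+\sum_{i\ge0}\frac{y^*D(\zeta^i)}{z^{i+1}}-\frac{\|r\|}z,\qquad\rho<|z|<1.\tag{3.9}$$

By (3.3), $\|(zI-L_1)^{-1}\|\le\kappa/(1-|z|)$ for $|z|<1$. Fix $\rho<a<t_0<t_1<b<1$ in terms of $\rho$, let $\Omega$ be as in Lemma 3.4, and put

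$$C=\sup_{z\in\Omega}\Big(\frac1{1-|z|}+\frac1{|z|-\rho}+\frac2{|z|}\Big).$$

Then $|F|\le C\kappa$ on $\Omega$.

Let $w(\zeta)=\zeta^j\phi_k(\zeta)$. Since $(w(z)-w)e_z\in\Pi_{k+j}$, we have $w(z)F(z)=\ell(we_z)$. Because $\gamma_k\ge1$, each of $\|w(L_1)u\|$, $\|w\|_{\mathbb D_\rho}$ and $|w(0)|$ is at most $\rho^j\gamma_k$. It follows that

$$|z|^j\,|\phi_k(z)|\,|F(z)|\le C\kappa\rho^j\gamma_k,\qquad z\in\Omega .$$

By the maximum principle, every circle $|z|=t>\rho$ contains a point where $|\phi_k|\ge\gamma_k$. At this point the factor $\gamma_k$ cancels, and so

$$\min_{|z|=t}|F(z)|\le C\kappa(\rho/t_0)^j,\qquad t_0\le t\le t_1 .$$

Lemma 3.4, applied to $F/(C\kappa)$, gives $|F|\le C\kappa\xi^j$ on $|z|=t_0$, where $\xi=(\rho/t_0)^\alpha$. The first term in (3.9) is holomorphic in the unit disc, and therefore

$$\frac1{2\pi \mathrm i}\oint_{|z|=t_0}F(z)\varphi(z)\,dz=y^*D(\varphi)-\|r\| .$$

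This proves (3.8). The last assertion is the case $\varphi=1$. $\square$

Thus $\|r_{m_*+j}\|\le2\delta$ as soon as $j\ge C'\log(2\kappa\|u\|/\delta)$, where $C'$ depends only on $\rho/\sigma$. In the setting of Proposition 2.1 one may also take for $\varphi$ the $i$th residual polynomial of $L_2$ and $c^{(2)}$. The leading term of (3.8) is then $\|X_2s_i^{(2)}\|$, without the polynomial and resolvent factors of (2.4).

## 4. Estimating the residual without a gap

In Example 2.4 the set $\Sigma$ encloses the spectrum of $L_1$, so Theorem 3.3 does not apply. We now allow an arbitrary $\Sigma$. Let $E$ be a nonempty compact set such that the origin lies in the unbounded component of $\mathbb C\setminus E$. We call such a set *admissible*, and we impose the Kreiss condition

$$\|(zI-L_1)^{-1}\|\le\frac\kappa{\operatorname{dist}(z,E)},\qquad z\notin E.\tag{4.1}$$

It holds with $\kappa=1$ if $E$ contains the field of values of $L_1$, or if $L_1$ is normal with spectrum in $E$. The sets $E_t=\{z:\operatorname{dist}(z,E)\le t\}$ are admissible for small $t>0$.

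Let $\mathcal H(E)$ consist of the functions

$$h(z)=\alpha+\int\log|z-\lambda|\,d\nu(\lambda)\tag{4.2}$$

that are nonnegative on all of $\mathbb C$, where $\alpha\in\mathbb R$ and $\nu\ge0$ is a finite measure on $E$. Define the Harnack constant

$$\mu(E,\Sigma)=\inf\{\mu:\ h(z)\le\mu h(0)\ \text{ for all }h\in\mathcal H(E),\ z\in\Sigma\}.$$

Constant functions show that $\mu(E,\Sigma)\ge1$.

**Lemma 4.1.** *Let $E$ be admissible, and let $q$ be a polynomial with $\|q\|_E\le1<|q(0)|$; one exists by Runge's theorem. Then*

$$\mu(E,\Sigma)\le1+\frac{\deg q}{\log|q(0)|}\,\log^+\max_{z\in\Sigma,\ \lambda\in E}\Big|1-\frac z\lambda\Big|.\tag{4.3}$$

*Moreover, $\mu(E_t,\Sigma)\to\mu(E,\Sigma)$ as $t\downarrow0$.*

*Proof.* For $h\in\mathcal H(E)$, the function $h-(\nu(E)/\deg q)\log|q|$ is superharmonic off $E$, including at infinity. Its lower limits at $E$ are nonnegative. By the minimum principle it is nonnegative at the origin, so

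$$\nu(E)\le h(0)\,\frac{\deg q}{\log|q(0)|}.\tag{4.4}$$

Since $h(z)=h(0)+\int\log|1-z/\lambda|\,d\nu(\lambda)$, this gives (4.3). It also shows that $h(0)=0$ only for $h=0$.

Clearly $\mu(E_t,\Sigma)$ is nondecreasing in $t$ and at least $\mu(E,\Sigma)$. Let $\mu'$ be smaller than its limit as $t\downarrow0$. Choose $t_i\downarrow0$, $h_i\in\mathcal H(E_{t_i})$ and $z_i\in\Sigma$ with $h_i(0)=1$ and $h_i(z_i)\ge\mu'$. The measures $\nu_i$ have bounded mass, by (4.4) applied to one admissible $E_t$. Along a subsequence, $z_i\to z_0\in\Sigma$ and $\nu_i$ converges weakly to a measure $\nu$ on $E$.

Put $h(z)=1+\int\log|1-z/\lambda|\,d\nu(\lambda)$. The kernel is upper semicontinuous, so $\limsup h_i(\zeta_i)\le h(\zeta)$ whenever $\zeta_i\to\zeta$. Thus $h\ge0$, $h(0)=1$ and $h(z_0)\ge\mu'$. Hence $\mu(E,\Sigma)\ge\mu'$. $\square$

The next proof uses three known devices. The change of inner product follows Rota [18]. The function $\Lambda^2$ is a reciprocal Christoffel function, whose connection with GMRES for shifted systems can be found in [1]. The Laplacian of its logarithm is, up to a constant factor, a curvature in the sense of Cowen and Douglas [7].

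**Lemma 4.2.** *Let $\|u\|=1$, let (4.1) hold, and let $E_t$ be admissible, $t>0$. Then (3.1) holds with $\mu=\mu(E_t,\Sigma)$ and $K=C\kappa$, where $C$ depends only on $E$, $\Sigma$ and $t$.*

*Proof.* All constants $C$, $C_1$ below depend only on $E$, $\Sigma$ and $t$.

We first construct an inner product in which the resolvent bound is free of $\kappa$. Let $V=\{z:\operatorname{dist}(z,E)<t/2\}$, and let $\Gamma$ be a cycle in $V\setminus E$ with winding number one on $E$ and zero outside $V$. On the Hilbert space of holomorphic functions $f:V\to\mathbb C^m$ that are square integrable for normalized area measure, define

$$Jf=\frac1{2\pi\mathrm i}\int_\Gamma(\zeta I-L_1)^{-1}f(\zeta)\,d\zeta .$$

The mean value inequality and (4.1) give $\|J\|\le C\kappa$. Also, $J$ maps the constant function $x$ to $x$, and $J(\zeta f)=L_1Jf$. The quotient norm $\|x\|_*=\min\{\|f\|:Jf=x\}$ is therefore a Hilbert norm with

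$$(C\kappa)^{-1}\|x\|\le\|x\|_*\le\|x\|.$$

Multiplying $f$ by $\zeta$ and by $1/(z-\zeta)$ shows that

$$\|L_1\|_*\le C,\qquad\|(zI-L_1)^{-1}\|_*\le\frac C{1+|z|}\quad(z\notin E_t).\tag{4.5}$$

Fix $j<m_*$ and put $\|p\|_*=\|p(L_1)u\|_*$ on $\Pi_j$. Let $\Phi(z)$ be the vector of values at $z$ of an orthonormal basis of $\Pi_j$, and define

$$\Lambda(z)=\|\Phi(z)\|=\max_{\|p\|_*\le1}|p(z)|,\qquad h=\log\Lambda .$$

Since $\|1\|_*\le1$, the function $h$ is nonnegative and smooth. Moreover, $\Lambda(0)\le C\kappa/\|s_j\|$. Differentiation gives

$$\Delta h=2\,\frac{\|\Phi\|^2\|\Phi'\|^2-|\Phi^*\Phi'|^2}{\|\Phi\|^4}=\frac2{\Lambda(z)^2}\max\{|p'(z)|^2:\ p(z)=0,\ \|p\|_*\le1\}.$$

Let $z\notin E_t$, and write a polynomial in this maximum as $p(\zeta)=(\zeta-z)q(\zeta)$. Both $q$ and $\zeta q$ belong to $\Pi_j$, and by (4.5) their norms are at most $C/(1+|z|)$. Evaluating both at $z$ gives

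$$(1+|z|)\,|p'(z)|=|q(z)|+|zq(z)|\le\frac{C\Lambda(z)}{1+|z|}.$$

Thus $\Delta h\ge0$ everywhere, and $\Delta h\le C(1+|z|)^{-4}$ off $E_t$.

The difference between $h$ and the logarithmic potential of the measure with density $\Delta h/(2\pi)$ is harmonic in $\mathbb C$ and of at most logarithmic growth. It is therefore constant. Let $\nu$ be the part of this measure on $E_t$, and let $v$ be the potential of the remainder. The bound on $\Delta h$ gives $|v|\le C_1$ on $E_t\cup\Sigma\cup\{0\}$.

The function $\tilde h=h-v+C_1$ has the form (4.2) with the measure $\nu$. It is continuous, nonnegative on $E_t$ and harmonic elsewhere, and it is either constant or tends to $+\infty$ at infinity. By the minimum principle, $\tilde h\in\mathcal H(E_t)$. For $z\in\Sigma$ we conclude that

$$h(z)\le\tilde h(z)\le\mu\tilde h(0)\le\mu\,(h(0)+2C_1).$$

Hence $\|p\|_\Sigma\le(C\kappa/\|s_j\|)^\mu\|p\|_*$ for all $p\in\Pi_j$. Finally, (4.5) at $z=0$ gives $\|q\|_*\le C\|L_1q(L_1)u\|$ for all $q\in\Pi_j$, and (3.1) follows. $\square$

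**Theorem 4.3.** *Let Assumption 2.2 hold, and let (4.1) hold for an admissible set $E$. Let $0<\theta<1/\mu(E,\Sigma)$, or let $\theta=1/\mu(E_t,\Sigma)$ for an admissible $E_t$ with $t>0$. Then there is a constant $C$, depending only on $E$, $\Sigma$ and $\theta$, such that*

$$\|r_k-X_1s_k\|\le C\kappa\,\|u\|^{1-\theta}\delta^\theta\qquad\text{for all }k\ge0.$$

*Proof.* By Lemma 4.1, in either case there is an admissible $E_t$, $t>0$, with $\theta\le1/\mu(E_t,\Sigma)$. Apply Lemmas 4.2 and 3.1, and use $\delta\le\|u\|$. $\square$

The exponent depends only on the two sets. Once they are fixed, non-normality enters only through $\delta$ and the linear factor $\kappa$.

## 5. Estimating the error

Since our estimates concern vectors, they carry over to the iterates. We illustrate this for the singular preconditioners of [8]. Let $A$ be non-singular, let $M^\dagger$ have rank $m$, and suppose that $AM^\dagger=UBU^*$ with $U$ unitary and $B$ as in (2.1), with $L_2=0$. GMRES is applied to $AM^\dagger y=b$, and $x_k(b)=M^\dagger y_k$. Put $R=M^\dagger(AM^\dagger)^+$.

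**Corollary 5.1.** *Assume $\|L_1-I\|\le a$, where $0<a<1$. Let $b_0\ne0$ lie in the range of $AM^\dagger$, and let $\delta=2(1+\|P\|)\|b-b_0\|\le\|b_0\|$. Take $\theta=1$ if $a<1/3$. Otherwise take any $\theta$ with $0<\theta<\log(1/a)/\log(2/(1-a))$. Then, with $C$ depending only on $a$ and $\theta$,*

$$\|x_k(b)-x_k(b_0)\|\le C\,\|R\|\,\|b_0\|^{1-\theta}\delta^\theta\qquad\text{for all }k\ge0.$$

*Proof.* We may assume $b\ne b_0$. Write $U^*b_0=X_1u$ and $c=U^*b$, and let $E=\{|z-1|\le a\}$ and $\Sigma=E\cup\{0\}$. Then (4.1) holds with $\kappa=1$. We have $D(p)=p(B)U^*(b-b_0)$. Splitting this vector as in (2.2) and applying von Neumann's inequality to $L_1-I$ gives (2.5).

If $a<1/3$ and $t$ is small, then $|z-\lambda|\le|\lambda|$ for $z\in\Sigma$ and $\lambda\in E_t$. Thus $\mu(E_t,\Sigma)=1$ by (4.3). If $a\ge1/3$, then (4.3) with $q=(z-1)/a$ gives $\mu(E,\Sigma)\le\log(2/(1-a))/\log(1/a)$. In both cases Theorem 4.3 applies.

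The matrices $M^\dagger$ and $AM^\dagger$ have the same null space, so $RAM^\dagger=M^\dagger$. Consequently,

$$x_k(b)-x_k(b_0)=R(b-b_0)-RU(r_k-X_1s_k),$$

and the assertion follows. $\square$

## 6. Examples

We now construct diagonal systems which show that the exponents in Sections 3 and 4 are optimal. Their eigenvalues are obtained by sampling the measure in (4.2).

**Lemma 6.1.** *Let $E$ be compact with $0\notin E$, and let $h\ge0$ have the form (4.2) with a probability measure $\nu$ on $E$. Let $z_0\in\mathbb C$ and $\beta>0$. For every sufficiently large $N$ there is a polynomial $\omega$ whose zeros $\lambda_1,\dots,\lambda_m$ are simple and lie in $E$, with $1\le m\le N$, such that*

$$|\omega(0)|\le e^{N(h(0)+\beta)},\qquad|\omega(z_0)|\ge e^{N(h(z_0)-\beta)},\qquad\min\{|\omega'(\lambda_i)|,|\lambda_i-z_0|\}\ge e^{-N\beta}.$$

*Proof.* Since $h\ge0$, the function $\log|z-\cdot|$ is $\nu$-integrable for every $z$, and $\nu$ has no atoms. Draw $\lambda_1,\dots,\lambda_N$ independently from $\nu$; they are almost surely distinct. Put $\omega_N(z)=e^{N\alpha}\prod_i(z-\lambda_i)$, and fix $0<\beta'<1/2$.

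By the law of large numbers, $N^{-1}\log|\omega_N(z)|\to h(z)$ in probability for $z=0$ and $z=z_0$. Conditionally on $\lambda_1$, the same law gives $N^{-1}\log|\omega_N'(\lambda_1)|\to h(\lambda_1)\ge0$.

Call $i$ *bad* if $\min\{|\omega_N'(\lambda_i)|,|\lambda_i-z_0|\}<e^{-N\beta'}$. By dominated convergence and symmetry, the expected fraction of bad indices tends to zero. By Markov's inequality, for large $N$ there is a sample with at most $\beta'N$ bad indices for which $N^{-1}\log|\omega_N|$ is within $\beta'$ of $h$ at $0$ and $z_0$.

Obtain $\omega$ from $\omega_N$ by deleting the factors with bad indices. Let $T\ge1$ be an upper bound for $\operatorname{diam}(E\cup\{z_0\})$ and for $1/\operatorname{dist}(0,E)$. The deletion increases the modulus at $0$ by a factor of at most $T^{\beta'N}$. It decreases the modulus at $z_0$, and that of the derivative at each remaining zero, by at most the same factor. It remains to choose $\beta'$ with $\beta'(1+\log T)\le\beta$. $\square$

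**Theorem 6.2.** *Consider systems (2.1) with diagonal $B$, $u=c^{(1)}$, $\|u\|=1$ and $\delta=\|c^{(2)}\|$.*

*i) Let $0<\rho<\sigma$ and $\theta'>(\sigma-\rho)/(\sigma+\rho)$. There are $a>0$ and a sequence of such systems, with $L_1/\sigma$ unitary, $\|L_2\|<\rho$ and $\delta\to0$, for which*

$$\|r_{m_*+j}\|/\delta^{\theta'}\to\infty,\qquad j=\lfloor a\log(1/\delta)\rfloor .$$

*ii) Let $E$ be admissible, let $\Sigma$ be nonempty and compact, and let $\theta'>1/\mu(E,\Sigma)$. There is a sequence of such systems, with the spectrum of $L_1$ in $E$, that of $L_2$ in $\Sigma$, and $\delta\to0$, for which*

$$\sup_k\|r_k-X_1s_k\|/\delta^{\theta'}\to\infty .$$

These systems satisfy the hypotheses of Theorems 3.3 and 4.3, respectively, with $\kappa=1$.

*Proof.* Suppose that $h$ is as in Lemma 6.1, that $z_0\neq0$, and that $\theta'h(z_0)>h(0)$. Choose $\beta>0$ with $5\beta<\theta'h(z_0)-h(0)$. Take $\omega$ from the lemma, and put $\delta=e^{-Nh(z_0)}$. Let $\chi$ be a monic polynomial with simple zeros $\zeta_0,\dots,\zeta_j$, different from $0$ and from the $\lambda_i$. Set

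$$L_1=\operatorname{diag}(\lambda_i),\qquad L_2=\operatorname{diag}(\zeta_l),$$

and give $c^{(1)}$ the entries $m^{-1/2}$ and $c^{(2)}$ the entries $\delta(j+1)^{-1/2}$. Then $m_*=m$.

We use the interpolation identity familiar from the next-to-last GMRES step for normal matrices [15]. For $p\in\mathbb P_{m+j}$, the residues of $p/(z\omega\chi)$ sum to zero. If $r_{m+j}=p(B)c$, the Cauchy–Schwarz inequality gives

$$\sum_i|p(\lambda_i)|\le m\|r_{m+j}\|,\qquad\sum_l|p(\zeta_l)|\le(j+1)\|r_{m+j}\|/\delta .$$

Hence

$$\frac1{\|r_{m+j}\|}\le|\omega(0)\chi(0)|\left(\frac m{\min_i|\lambda_i\omega'(\lambda_i)\chi(\lambda_i)|}+\frac{j+1}{\delta\min_l|\zeta_l\omega(\zeta_l)\chi'(\zeta_l)|}\right).\tag{6.1}$$

It suffices to bound the right-hand side by $e^{N(h(0)+5\beta)}$ for large $N$, since then $\|r_{m+j}\|/\delta^{\theta'}\to\infty$.

We begin with ii). If $\theta'>1$, the assertion follows from $\|r_0-X_1s_0\|=\delta$. Otherwise choose $h\in\mathcal H(E)$ and $z_0\in\Sigma$ with $\theta'h(z_0)>h(0)$. Then $h$ is not constant and $z_0\ne0$, and we may scale $h$ so that $\nu$ has mass one. With $j=0$ and $\chi=z-z_0$, the right-hand side of (6.1) is $O(Ne^{N(h(0)+3\beta)})$. Since $s_m=0$, this proves ii).

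For i), scale so that $\sigma=1$, and let $E$ be the unit circle. For an integer $d\ge2$ put $b_l=2(1-l/d)$, $1\le l<d$. The function $f(z)=1+\operatorname{Re}\sum_lb_lz^l$ is the harmonic extension of a Fejér kernel, so it is nonnegative on $\mathbb D_1$. For $0<z_0<1$ we have $f(z_0)\to(1+z_0)/(1-z_0)$ as $d\to\infty$. Fix $z_0\in(0,\rho)$ and $d$ with $\theta'f(z_0)>1$.

Put $S=2\sum_llb_l$, and let $\nu$ have density $1-(2/S)\sum_llb_l\cos l\vartheta$ with respect to $d\vartheta/(2\pi)$. This is a probability measure on $E$. Take $\alpha=1/S$ in (4.2). Expansion of the logarithm gives

$$h(z)=f(z)/S\quad(|z|\le1),\qquad h(z)=h(1/\bar z)+\log|z|\quad(|z|>1).$$

Thus $h\ge0$ and $\theta'h(z_0)>h(0)$.

Choose $0<t\le z_0/2$ with $z_0+t<\rho$ and $1-t/(1-z_0)\ge e^{-\beta}$. Let $\chi=(z-z_0)^{j+1}-t^{j+1}$. Then

$$|\chi(0)|\le1,\qquad|\chi(\lambda_i)|\ge(1-\rho)^{j+1},\qquad|\chi'(\zeta_l)|=(j+1)t^j,$$

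and also $|\zeta_l|\ge z_0/2$ and $|\omega(\zeta_l)|\ge e^{-N\beta}|\omega(z_0)|$. Take $j=\lfloor aNh(z_0)\rfloor$, with $a>0$ so small that $t^j$ and $(1-\rho)^j$ are at least $e^{-N\beta}$. The right-hand side of (6.1) is then $O(Ne^{N(h(0)+4\beta)})$, as required. $\square$

Part i) shows that the exponent in (3.7) cannot be increased. With $\theta'<1$, it also shows that the logarithmic delay following Theorem 3.5 has the right order. For a fixed ratio $\rho/\sigma$, then, the residual after $m$ steps need not be of the order of the perturbation uniformly in the dimension, even when $B$ is normal and $L_1$ has condition number one.

**Example 6.3.** Take the systems of part i) with $\theta'<1$. Append a zero eigenvalue to $L_2$ and an entry $\delta$ to $c^{(2)}$. No residual norm decreases, and now $\|s_j^{(2)}\|\ge\|c^{(2)}\|/\sqrt2$ for all $j$. For this partition, the right-hand sides of (2.3) and (2.4) are therefore at least $\|r_m\|/\sqrt2$ at every step. For small $\delta$ they never fall below $\delta^{\theta'}$. Theorem 3.5, on the other hand, gives $\|r_{m+j}\|\le2\delta$ for some $j=O(\log(1/\delta))$. The improvement is by an unbounded factor.

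## 7. Conclusions

For two separated clusters and a perturbation not exceeding the reduced right-hand side, the GMRES residual follows that of the reduced system at every step. The dependence on the perturbation is Hölder continuous, and the best dimension-independent exponent is $(\sigma-\rho)/(\sigma+\rho)$. The level of the perturbation is reached, within a factor of two, a logarithmic number of steps after the reduced iteration ends.

Without a gap, and under a Kreiss condition on an admissible set, the critical exponent is $1/\mu(E,\Sigma)$. We have not determined whether the estimate always holds at this critical value, and we do not claim that the constant $2.6$ is optimal.
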